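# ONE POLICY FOR ALL UTILITIES IN THE CONTINUOUS GOLD-MINING PROCESS: SHARP BOUNDS ON THE LOSS

Claude

*Autonomous unpublished manuscript*

**Summary:** In the continuous gold-mining process with n mines and finitely many choices, a policy is selected with knowledge of everything except the utility function. For every nondecreasing utility with values in [0,1], it must earn at least the β-th power of the optimal expected utility. The best exponent that can be guaranteed is shown to be 4/3 for two mines, and $e-(e/2+o(1))(2\pi/n)^{2/3}$ as $n\to\infty$.

**TABLE OF CONTENTS**

1. Introduction
2. Mathematical Formulation
3. The Exponent e
4. A Family of Examples
5. Two Mines or Two Choices
6. The Lower Bound for n Mines
7. Two Preliminary Lemmas
8. Construction of the Policy
9. Asymptotic Behavior of $\beta_n$
10. General Remarks

## §1. Introduction.

The subject of this paper is the system

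$$\frac{dx_j}{dt}=-x_j\sum_{i=1}^m\phi_i r_{ij}\quad(j=1,\dots,n),\qquad \frac{dp}{dt}=-p\sum_{i=1}^m\phi_iq_i,\quad p(0)=1, \tag{1.1}$$

where

$$\text{(a)}\ \ q_i>0,\ r_{ij}\ge0,\qquad \text{(b)}\ \ \phi_i(t)\ge0,\ \ \sum_i\phi_i(t)=1. \tag{1.2}$$

It describes one machine serving n gold mines. Under the i-th choice the machine depletes mine j at the relative rate $r_{ij}$ and breaks down at the rate $q_i$. A policy is a measurable function $\phi(t)$ which divides the time among the choices. The quantity $p(t)$ is the probability of survival, and the return R is the gold extracted before the breakdown.

Bellman and Lehman [1, §25] treated two mines and two choices, each choice working a mine of its own. They found that one policy maximizes $E\,u(R)$ for every nondecreasing utility u; see also [2]. In their closing remarks they present this as typical of a wide class of problems. We shall determine how much of it survives when a choice may work several mines, as already happens in their three-choice problem [1, §19].

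Let F(u) be the supremum of $E\,u(R)$ over all policies. We say that a policy has *exponent* $\beta\ge1$ if it yields

$$E\,u(R)\ \ge\ F(u)^\beta\qquad\text{for every nondecreasing } u:[0,\infty)\to[0,1]. \tag{1.3}$$

The policy may depend upon the rates and the initial amounts, but not upon u. The theorem of Bellman and Lehman gives exponent 1. Let $\beta_n$ be the infimum of those β for which every process (1.1) with at most n mines has a policy of exponent β. Our results are

$$\beta_2=\frac43,\qquad \beta_n\le e,\qquad \lim_{n\to\infty}n^{2/3}(e-\beta_n)=\frac e2\,(2\pi)^{2/3}=4.62\ldots \tag{1.4}$$

The constant 4/3 is also sharp for the three-choice problem of [1], and for two choices with any number of mines. The lower bounds remain valid if the policy may be drawn by lot.

When each choice works a single mine, the existence of one best policy corresponds to that of uniformly optimal plans in search theory, cf. [3]. The constant e is familiar from randomized geometric schedules, in online bidding [4], incremental approximation [5], and universal sequencing [6]. The policy of §3 is an average of such schedules, and the weighting argument of §4 is that of Chrobak, Kenyon, Noga and Young [4]. The limit e is therefore an adaptation of known ideas. The related problem of comparing yields at equal budgets is studied for submodular functions in [7].

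What is new, as far as we know, is the dependence upon the size of the process. The main step is Lemma 4. It shows that n mines, with any number of choices and a continuum of targets, present essentially only n separate obstacles. We then find the cost of n obstacles in their worst positions, to second order.

## §2. Mathematical Formulation.

From now on $x_j$ denotes the initial amount in mine j. We discard mines which are empty or which no choice works. Unless real time is mentioned, our clock is the accumulated *risk* $t=-\log p$. On this clock the life of the machine is exponential with mean 1 under every policy.

Write the amount remaining in mine j as $x_je^{-Z_j(t)}$. A policy is then a path with $Z(0)=0$ whose velocity lies in the convex hull of the vectors $(r_{i1},\dots,r_{in})/q_i$. Let P consist of all nonnegative vectors lying coordinatewise below this hull. We may allow any velocity in P, since a true policy can always do at least as well. Put

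$$L(Z)=\sum_jx_je^{-Z_j},\qquad \ell(t)=\min_{Z\in tP}L(Z),\qquad a_j=\max_{v\in P}v_j>0. \tag{2.1}$$

The function L is strictly convex and decreasing in each variable, and ℓ is convex. For $t>0$ the minimum is attained at a unique point $z(t)=tv(t)$, continuous in t. The first-order condition states that $v(t)$ maximizes $w(t)\cdot v$ over P, where $w_j(t)=x_je^{-z_j(t)}$. By the envelope theorem,

$$D(t):=-\ell'(t)=w(t)\cdot v(t)\ \ge\ a_jw_j(t)\qquad\text{for every } j. \tag{2.2}$$

Thus D is positive, continuous and nonincreasing.

**Lemma 1.** *A policy has exponent β if and only if $L(Z(\beta t))\le\ell(t)$ for all $t>0$.*

Proof: The probability that $R\ge\rho$ is $e^{-s}$, where s is the risk at which the policy first has extracted ρ. For $\rho=\ell(0)-\ell(t)$ the largest possible value is $e^{-t}$, and no other positive ρ is attainable. Hence the stated condition is (1.3) for the indicators of the events $R\ge\rho$.

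Conversely, assume the condition. Our policy gives each event $R\ge\rho$ at least the β-th power of the probability that any competing policy gives it. Passing to the limit, the same holds for $R>\rho$. Since $E\,u(R)=\int_0^1\Pr(u(R)>\lambda)\,d\lambda$, Jensen's inequality gives (1.3). ∎

We shall use the following way of forming policies. Let $s(y)$ and $\nu(y)$ be positive measurable functions. Since $z(s)/s\in P$, there is a policy which, for every Y,

$$\text{reaches }\int_{-\infty}^Yz(s(y))\,\nu(y)\,dy\quad\text{at risk }\int_{-\infty}^Ys(y)\,\nu(y)\,dy, \tag{2.3}$$

provided the last integral is finite.

## §3. The Exponent e.

Take $s(y)=e^y$ and $\nu=1$ in (2.3). At risk $et$ the position is at least

$$\int_{\log t}^{1+\log t}z(e^y)\,dy.$$

This is an average of points at which $L\le\ell(t)$. Convexity and Lemma 1 now give

**Theorem 1.** *Every process (1.1) has a policy of exponent e.*

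## §4. A Family of Examples.

All our lower bounds come from one construction.

**Lemma 2.** *Let $0<t_1<\dots<t_n$, $\omega_j\ge0$, and $Y_1\ge\dots\ge Y_n>Y_{n+1}=0$. Suppose that*

$$\omega_i+\dots+\omega_l\le Y_it_l\qquad(1\le i\le l\le n). \tag{4.1}$$

*Then for every*

$$\beta<\frac{\sum_j\omega_j}{\sum_i(Y_i-Y_{i+1})t_i} \tag{4.2}$$

*there is a process with n mines and n choices in which no policy, and no lottery over policies, has exponent β.*

Proof: Let Γ be large, and put $c_j=\Gamma^{n+1-j}$ and $x_j=e^{c_j}$. Choice l has $q_l=t_l$, with $r_{lj}=c_j$ for $j\le l$ and $r_{lj}=0$ for $j>l$. One unit of real time spent on choice j incurs the risk $t_j$ and leaves the amount

$$L_j=j+\sum_{i>j}x_i\ \le\ ne^{c_j/\Gamma}.$$

The $L_j$ decrease with j, and $L_0$ is the initial total.

Suppose that a policy first reduces the remainder to $L_j$ at the finite risk $H_j$. Let $\tau_{il}$ be the real time it spends on choice l between reaching $L_{i-1}$ and reaching $L_i$. When $L_j$ is reached, mine j holds at most $L_j$. Taking logarithms,

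$$\sum_{i\le j}\sum_{l\ge j}\tau_{il}\ \ge\ 1-\delta,\qquad \delta=(1+\log n)/\Gamma.$$

Multiply by $\omega_j$, sum over j, and apply (4.1). The result is

$$(1-\delta)\sum_j\omega_j\ \le\ \sum_{i,l}Y_it_l\tau_{il}=\sum_i(Y_i-Y_{i+1})H_i. \tag{4.3}$$

Exponent β requires $H_i\le\beta t_i$, which contradicts (4.2) for large Γ.

To treat lotteries, put $H=\sum_j\omega_j/Y_n$ and $\bar H_i=\min(H_i,H)$. The inequality between the extreme members of (4.3) holds for every policy with $\bar H_i$ in place of $H_i$, since the last term alone suffices when $H_n>H$. Now multiply all the $q_l$ by a small λ. Exponent β requires

$$\lambda(1-\lambda H)\,E\bar H_i\ \le\ E(1-e^{-\lambda H_i})\ \le\ \lambda\beta t_i,$$

and the contradiction persists. ∎

## §5. Two Mines or Two Choices.

**Theorem 2.** *A process (1.1) with two mines, or with two choices, has a policy of exponent 4/3. No smaller constant serves for all processes with two mines and two choices, or for all instances of the three-choice problem of [1].*

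Proof: *The lower bound.* Apply Lemma 2 with $t=(1,2)$, $\omega=(2,2)$, $Y=(2,1)$. The quotient in (4.2) is 4/3. The two choices obtained are of the types called A and C in [1]. We may adjoin a choice B which copies C but leaves the first mine untouched. This does not alter P.

*Two mines.* We may suppose that $v(t)$ is not constant, since otherwise $z(t)$ is itself a policy. Put $\delta=v_1-v_2$ and

$$k(t)=w_2/w_1=(x_2/x_1)e^{t\delta(t)}.$$

Let Δ denote the increment between two times $s<t$. By the maximizing property of v,

$$\Delta v_1+k(t)\Delta v_2\ \ge\ 0\ \ge\ \Delta v_1+k(s)\Delta v_2.$$

Hence $\Delta v_1$ and $\Delta v_2$ are both zero or have opposite signs, and $\Delta k\,\Delta v_2\ge0$. It follows that $\Delta(t\delta)\,\Delta\delta\le0$. That is, $\delta(t)$ lies between $\delta(s)$ and $(s/t)\delta(s)$.

Thus δ has constant sign, which we make positive by interchanging the mines if necessary. Then $v_1$ is nonincreasing, while $v_2$ and $z_1=t\delta+tv_2$ are nondecreasing.

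We shall construct a policy which dominates $z(t)$ coordinatewise by risk $4t/3$. For this purpose we may rescale the coordinates so that $\sup v_1=\sup v_2=1$. Then $(1,0)$ and $(0,1)$ belong to P. Let h be the largest number with $(3/4,h)\in P$. As t increases, devote to the velocities $(3/4,h)$ and $(0,1)$ the cumulative risks

$$\tfrac43z_1(t)\qquad\text{and}\qquad t\left(v_2(t)-\tfrac43hv_1(t)\right)^+. \tag{5.1}$$

Both are continuous and nondecreasing, so they define a policy. Its position dominates $z(t)$.

If $v_1\ge3/4$, then $h\ge v_2$. The second quantity in (5.1) vanishes, and the first is at most $4t/3$. If $v_1<3/4$, the chord from $(1,0)$ to v shows that $h\ge v_2/(4(1-v_1))$. The total risk, divided by t, is then at most

$$\frac43v_1+1-\frac{v_1}{3(1-v_1)}=\frac43-\frac{(1-2v_1)^2}{3(1-v_1)}\le\frac43.$$

*Two choices.* Put $\beta=4/3$. Divide a total risk βt between the choices. The amounts which may be given to the first choice while achieving $L\le\ell(t)$ form a nonempty interval $[l(t),r(t)]$.

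Let $s<t$, and put $c=s/t$ and $\lambda=c^2/(1-c+c^2)$. Let $g,g'$ be allocations of risk producing $z(s),z(t)$. The allocations

$$(1-\lambda)g+\lambda g'\ \le\ (1-\lambda)g+g'$$

achieve $L\le\ell(s)$ and $L\le\ell(t)$ respectively. Their totals are $s/(1-c+c^2)$ and $t/(1-c+c^2)$. Multiplying both by $\beta(1-c+c^2)\ge1$, we find

$$l(s)\le r(t),\qquad l(t)\le r(s)+\beta(t-s).$$

As in McShane's extension formula, set $\tau(t)=\sup_{s>0}[\,l(s)-\beta(s-t)^+]$. These inequalities give $l(t)\le\tau(t)\le r(t)$. Both $\tau(t)$ and $\beta t-\tau(t)$ are nondecreasing, so they define the required policy. ∎

## §6. The Lower Bound for n Mines.

Throughout the rest of the paper, $\varepsilon=n^{-2/3}$.

**Theorem 3.** *As $n\to\infty$, we have $\beta_n\ge e-\frac e2(2\pi)^{2/3}\varepsilon-o(\varepsilon)$.*

Proof: Let $\mu=(2\pi)^{1/3}$ and $I=[-\pi/\mu,\pi/\mu]$. Put $\psi(s)=\cos^2(\mu s/2)$ on I and $\psi=0$ elsewhere.

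Fix a positive continuous probability density χ on I. Let $s_0<\dots<s_n$ divide I into n parts of equal χ-mass, and put $y_j=s_j/\sqrt\varepsilon$. Then, uniformly in j,

$$h_j:=y_j-y_{j-1}=\varepsilon/\chi(s_{j-1})+o(\varepsilon).$$

The function $\Psi(y)=\psi(\sqrt\varepsilon\,y)^2$ is of class $C^3$, with $\Psi'''=O(\varepsilon^{3/2})$. Define

$$Q(y)=\sup_{r\ge0}\ e^{1-r}\int_y^{y+r}\Psi,$$

and apply Lemma 2 with

$$t_j=e^{y_j},\qquad \omega_j=\int_{y_{j-1}}^{y_j}\Psi,\qquad Y_i=\sup_{y\ge y_{i-1}}e^{-y}\int_{y_{i-1}}^y\Psi.$$

The $Y_i$ are positive and nonincreasing, and (4.1) holds by their definition. Summation by parts gives

$$e\sum_i(Y_i-Y_{i+1})t_i=Q(y_0)+\sum_{i=1}^nQ(y_{i-1})(e^{h_i}-1). \tag{6.1}$$

We claim that, uniformly in y,

$$Q\le\Psi+\tfrac12\Psi'+\tfrac16\Psi''+\tfrac12\varepsilon\,\psi'(\sqrt\varepsilon\,y)^2+o(\varepsilon). \tag{6.2}$$

By Taylor's theorem, Q is within $O(\varepsilon^{3/2})$ of the supremum over $r\ge0$ of

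$$e^{1-r}\left(r\Psi+\tfrac12r^2\Psi'+\tfrac16r^3\Psi''\right). \tag{6.3}$$

Fix $\delta>0$. Where $\psi\ge\delta$, the supremum is attained at $r=1+d$ with $d=O(\sqrt\varepsilon)$. There (6.3) equals

$$\Psi(1-\tfrac12d^2)+\tfrac12\Psi'(1+d)+\tfrac16\Psi''+O(\varepsilon^{3/2}).$$

The terms containing d contribute at most $\Psi'^2/(8\Psi)=\frac12\varepsilon\psi'^2$.

Where $\psi<\delta$, put $d=\min(|r-1|,1)$. We have $re^{1-r}\le1-d^2/4$ and $r^2e^{1-r}=1+O(d)$. Hence (6.3) is at most $\Psi+\frac12\Psi'+O(\varepsilon\psi'^2+|\Psi''|)$. Since $\psi'^2\le\mu^2\psi$, both $\varepsilon\psi'^2$ and $\Psi''$ are $O(\delta\varepsilon)$ here, with absolute constants. As δ is arbitrary, (6.2) follows.

Now insert (6.2) in (6.1), and write $e^h-1=h+h^2/2+O(\varepsilon^3)$. The range of y has length $O(\varepsilon^{-1/2})$. The Riemann sums of $\Psi,\Psi',\Psi''$ differ from their integrals by $O(\varepsilon)$, and the last two integrals vanish. Consequently (6.1) is at most

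$$\varepsilon^{-1/2}\left[\int_I\psi^2+\frac\varepsilon2\int_I\left(\psi'^2+\frac{\psi^2}\chi\right)+o(\varepsilon)\right].$$

Since $\sum\omega_j=\varepsilon^{-1/2}\int\psi^2$, Lemma 2 yields

$$\limsup_{n\to\infty}\frac{e-\beta_n}\varepsilon\le\frac e2\cdot\frac{\int\psi'^2+\int\psi^2/\chi}{\int\psi^2}. \tag{6.4}$$

Take χ proportional to $\psi+\delta$ and let $\delta\to0$. Then $\int\psi^2/\chi\to(\int\psi)^2$. We have

$$\int\psi=\frac\pi\mu,\qquad\int\psi^2=\frac{3\pi}{4\mu},\qquad\int\psi'^2=\frac{\pi\mu}4.$$

The quotient of integrals in (6.4) therefore tends to $\mu^2/3+4\pi/(3\mu)=(2\pi)^{2/3}$. ∎

## §7. Two Preliminary Lemmas.

We must now show that no process with at most n mines is appreciably worse than these examples. Let $n>256$, and put

$$\theta=n^{-1/2},\qquad\gamma=n^{-3/4},\qquad K=\log(n/\gamma).$$

Observe that $4\theta^2<\gamma$, that $\gamma=o(\varepsilon)$, and that $\varepsilon=o(\theta)$. Define

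$$\Lambda(t)=-\log D(t),\qquad b_j=-\log(a_jx_j),\qquad\zeta_j(\lambda)=(\lambda-b_j)^+.$$

The function Λ is continuous and nondecreasing. We first compare $z(t)$, which may be very complicated, with the polygonal curve ζ, which has at most one corner for each mine.

**Lemma 3.** *(a) $z(t)\ge\zeta(\Lambda(t))$. (b) If $Z\ge\zeta(\Lambda(t)+K)$, then $L(Z)\le\ell((1-\gamma)t)$.*

Proof: Part (a) is (2.2) together with $z\ge0$. For (b), let $\lambda=\Lambda(t)+K$. Since $0\le z_j(t)\le a_jt$,

$$x_je^{-\zeta_j(\lambda)}-x_je^{-z_j(t)}\le x_je^{-\zeta_j(\lambda)}\left(1-e^{-z_j(t)}\right)\le t\,a_jx_je^{-\zeta_j(\lambda)}\le te^{-\lambda}.$$

Summing over j, we obtain $L(Z)\le\ell(t)+\gamma tD(t)$. By convexity this is at most $\ell((1-\gamma)t)$. ∎

Let

$$C(s)=\{Z:\ Z\ge\zeta(\Lambda(s)),\ L(Z)\le\ell(s)\}.$$

These sets are closed and convex, they shrink as s increases, and $z(s)\in C(s)$.

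Divide the risk axis into *blocks* $[T,T']=[e^{i/4},e^{(i+1)/4}]$, where i runs over the integers. For $s\le s'$ in one block, say that *s covers s′* if

$$L\big((1+\gamma)(\theta Z+(1-\theta)Z')\big)\le\ell((1-\gamma)s')\quad\text{for all }Z\in C(s),\ Z'\in C(T'). \tag{7.1}$$

In words, a small portion of the effort may aim only at s, and the target belonging to s′ is still nearly met.

**Lemma 4.** *Let n′ be the number of mines with $\Lambda(T)<b_j<\Lambda(T')$. There is a chain $T=s_0\le\dots\le s_k=T'$, with $k\le n'+11$, in which each point covers the next.*

Proof: Put $d(s)=\Lambda(T')-\Lambda(s)$ and $d_j=\Lambda(T')-b_j$. If $d_j>0$, the j-th coordinate of $\theta Z+(1-\theta)Z'$ is at least

$$d_j-\theta\min(d(s),d_j)\ \ge\ d_j/2.$$

Hence the point appearing in (7.1) dominates $\zeta(\Lambda(T')-\Phi(d(s)))$, where

$$\Phi(d)=\max\Big(0,\ \max_{j:\,d_j>0}\big[\theta\min(d,d_j)-\tfrac12\gamma d_j\big]\Big)\le\theta d. \tag{7.2}$$

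By Lemma 3(b), s covers s′ whenever $d(s')\ge\Phi(d(s))+K$.

Start at $s_0=T$ and write $\delta_i=d(s_i)$. As long as $\delta_i>2K$, we have $\Phi(\delta_i)+K<\delta_i$. By continuity we may then choose $s_{i+1}>s_i$ with $\delta_{i+1}=\Phi(\delta_i)+K$.

Suppose that $\delta_{i+1}>2K$ as well. Then $\Phi(\delta_i)>\delta_{i+1}/2$, so a mine $j(i)$ attaining the maximum in (7.2) satisfies

$$\frac{\delta_{i+1}}{2\theta}\le d_{j(i)}\le\frac{2\theta\delta_i}\gamma.$$

Since $4\theta^2<\gamma$, the numbers $d_{j(i)}$ strictly decrease. Moreover, if $j(1)$ is defined, then $\delta_1\le2\theta\delta_0$, and hence $d_{j(1)}<\delta_0$. Thus $j(1),j(2),\dots$ are distinct mines, all counted in n′. After at most $n'+2$ steps we therefore reach a point s with $d(s)\le2K$.

At this point

$$\ell(s)-\ell(T')\le D(s)T'\le n^{7/2}D(T')T'.$$

By convexity of L, the left side of (7.1) is always at most $\ell(T')+\theta(\ell(s)-\ell(T'))$. Each further step can thus multiply $\ell(s)-\ell(T')$ by θ. After eight such steps, the left side of (7.1) is at most

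$$\ell(T')+n^{-1}D(T')T'\le\ell((1-\gamma)T').$$

The ninth step therefore reaches T′. ∎

Let S consist of the logarithms of all these points, over all blocks. Each mine is counted in at most one block. Hence $S=S_0\cup S_1$, where $S_0$ has at most n points and $S_1$ has at most 11 in each interval $[i/4,(i+1)/4)$.

## §8. Construction of the Policy.

The plan is to modify the policy of §3 in two ways. We round each aim $e^y$ down toward the preceding point of a chain, which saves risk. We also vary the density ν slowly, to make up for places where the points of S are crowded and little is saved.

Fix c with $0<c<\frac12(2\pi)^{2/3}$. Since $\int_{-\infty}^\infty(c+x^2/2)^{-2}dx=2\pi(2c)^{-3/2}>1$, we may fix B so that

$$\int_{-B}^B\frac{dx}{(c+x^2/2)^2}>1. \tag{8.1}$$

Put $M=c+B^2/2$, and fix a positive integer N. In this section and the next, n is large. The implied constants depend only upon c, B and N, and not upon y or the process.

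Define the saving

$$\sigma(y)=\min\big(M\varepsilon,\ y-\max\{\alpha\in S:\alpha\le y\}\big).$$

Define $\sigma_0$ in the same way from $S_0$, with $\sigma_0(y)=M\varepsilon$ if no point of $S_0$ is at or below y.

**Lemma 5.** *There are a Lipschitz function η and a function g on the real line such that*

$$|\eta|\le B\sqrt\varepsilon,\qquad0\le g\le M\varepsilon,\qquad\eta'=-2g\ \text{ a.e.},\qquad\sigma_0\ge c\varepsilon+\tfrac12\eta^2-g. \tag{8.2}$$

Proof: Write $\kappa(\eta)=c\varepsilon+\eta^2/2$. Solve

$$\eta'=-2g,\qquad g=(\kappa(\eta)-\sigma_0)^+,$$

with $\eta=B\sqrt\varepsilon$ to the left of $S_0$. The solution is nonincreasing. It suffices to show that it never reaches $-B\sqrt\varepsilon$.

Until it does, $\kappa\le M\varepsilon$. On the stretch from a point α of $S_0$ to the next one, or to infinity, we then have $g=(\kappa-(y-\alpha))^+$. Thus η falls on this stretch by at most $(\max\kappa)^2=O(\varepsilon^2)$, and κ varies there by a factor $1+O(\varepsilon^{3/2})$.

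Each stretch therefore contributes at most $1+o(1)$ to $\int|d\eta|/\kappa(\eta)^2$, and there are at most n stretches. A descent from $B\sqrt\varepsilon$ to $-B\sqrt\varepsilon$ would require $\varepsilon^{-3/2}=n$ times the integral in (8.1). This is impossible for large n. ∎

Introduce the averaging operator

$$Gf(y)=\int_{-\infty}^1e^{r-1}f(y+r)\,dr,$$

and put

$$\bar\eta=G^N\eta,\qquad\nu=1-\bar\eta,\qquad\xi=\sum_{k=1}^NG^kg,\qquad U(y)=y+\xi(y).$$

By (8.2) and the identity $(Gf)'(y)=f(y+1)-Gf(y)$,

$$\bar\eta-\eta,\quad\bar\eta',\quad\xi,\quad\xi'\quad\text{are all }O(\varepsilon). \tag{8.3}$$

In particular U is an increasing map of the line onto itself. Our policy is (2.3) with the density $(1+\gamma)\nu$ and the aim

$$s(y)=e^{U(y)-\sigma(U(y))}.$$

Define $W(y)$ by $\int_y^{W(y)}\nu=1$.

**Lemma 6.** *At $Y=W(y)$ the position of this policy satisfies $L\le\ell((1-\gamma)e^{U(y)})$.*

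Proof: The position is at least $1+\gamma$ times the average of $z(s(y'))$ under the probability measure $\nu(y')\,dy'$ on $[y,W(y)]$. Let α, α′ be consecutive points of S with $\alpha\le U(y)<\alpha'$. Let T′ be the right end of the block containing $[e^\alpha,e^{\alpha'}]$. Every aim in the average satisfies $s(y')\ge e^\alpha$.

Call y′ *early* if $s(y')<e^{U(y)}$, and *late* if $s(y')\ge T'$. An early point has $U(y')<U(y)+M\varepsilon$, so the early points have mass $O(\varepsilon)$. Since $\log T'\in S$, every y′ with $U(y')\ge U(y)+1/4$ is late, so the late points have mass at least 1/2.

The early points thus carry less than a fraction θ of the two classes together. Since $C(T')\subset C(e^\alpha)$, the average over these two classes can be written as $\theta Z+(1-\theta)Z'$, with $Z\in C(e^\alpha)$ and $Z'\in C(T')$. Now $e^\alpha$ covers $e^{\alpha'}$. After multiplication by $1+\gamma$, this average therefore has

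$$L\le\ell((1-\gamma)e^{\alpha'})\le\ell((1-\gamma)e^{U(y)}).$$

Each remaining point $z(s(y'))$ already has $L\le\ell(e^{U(y)})$. Convexity completes the proof. ∎

## §9. Asymptotic Behavior of $\beta_n$.

It remains to estimate the risk incurred up to $W(y)$. This is $(1+\gamma)H(y)$, where

$$H(y)=\int_{-\infty}^{W(y)}s(y')\nu(y')\,dy'.$$

Besides G we use the operators

$$Af(y)=\int_0^1f(y+r)\,dr,\qquad Jf(y)=2\int_{-\infty}^1(e^{r-1}-r^+)f(y+r)\,dr.$$

All three are averages against probability densities with finite first absolute moments. Integration by parts gives $(A-G)f=\frac12Jf'$ for Lipschitz f. Hence

$$(A-G)\bar\eta=-JG^Ng. \tag{9.1}$$

In what follows, functions are evaluated at y. Write $W(y)=y+1+\Delta$. The definition of W, together with (8.3), gives

$$\Delta=A\bar\eta+\Delta\eta+O(\varepsilon^{3/2}),\qquad\Delta=\eta+O(\varepsilon),$$

where $\Delta\eta$ is a product. Expanding the integrand of H, we obtain

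$$\begin{aligned}e^{-y-1}H&=e^\Delta-G\bar\eta-\Delta\eta+G\xi-G(\sigma\circ U)+O(\varepsilon^{3/2})\\&=1+(A-G)\bar\eta+\tfrac12\eta^2+G\xi-G(\sigma\circ U)+O(\varepsilon^{3/2}).\end{aligned} \tag{9.2}$$

A change of variable, using (8.3), shows that $G(\sigma\circ U)=G\sigma+O(\varepsilon^2)$. Also, $\sigma=\sigma_0$ except within $M\varepsilon$ to the right of a point of $S_1$, so that $G\sigma=G\sigma_0+O(\varepsilon^2)$. Finally $G(\eta^2)=\eta^2+O(\varepsilon^{3/2})$. The last inequality of (8.2) therefore gives

$$G(\sigma\circ U)\ge c\varepsilon+\tfrac12\eta^2-Gg-O(\varepsilon^{3/2}). \tag{9.3}$$

Substitute (9.1) and (9.3) in (9.2), and note that $G\xi+Gg=\xi+G^{N+1}g$. We arrive at

$$e^{-y-1}H\le1-c\varepsilon+\xi+(G-J)G^Ng+O(\varepsilon^{3/2}).$$

The kernel of $G^N$ is a reflected and translated gamma density of order N. It is unimodal with maximum $O(N^{-1/2})$, so its total variation is of the same order. Thus $G^Ng$ is Lipschitz, with constant at most an absolute multiple of $M\varepsilon/\sqrt N$. Since G and J are both averages,

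$$|(G-J)G^Ng|\le C_0M\varepsilon/\sqrt N$$

with an absolute constant $C_0$. It follows that

$$H(y)\le e^{U(y)}\exp\left(1-c\varepsilon+C_0M\varepsilon/\sqrt N+O(\varepsilon^{3/2})\right).$$

Every $t>0$ has the form $(1-\gamma)e^{U(y)}$. By Lemmas 1 and 6,

$$\beta_n\le\frac{1+\gamma}{1-\gamma}\exp\left(1-c\varepsilon+C_0M\varepsilon/\sqrt N+O(\varepsilon^{3/2})\right).$$

Recall that $\gamma=o(\varepsilon)$. Let $n\to\infty$, then $N\to\infty$, and finally $c\to\frac12(2\pi)^{2/3}$. This gives $\liminf(e-\beta_n)/\varepsilon\ge\frac e2(2\pi)^{2/3}$. Together with Theorem 3, it proves

**Theorem 4.** *For the processes (1.1) with at most n mines and any finite number of choices,*

$$\beta_n=e-\Big(\frac e2+o(1)\Big)\Big(\frac{2\pi}n\Big)^{2/3}\qquad(n\to\infty).$$

*The same formula holds if lotteries over policies are allowed.*

## §10. General Remarks.

The exponent has a direct meaning. Suppose that a policy of exponent β is run on a machine whose breakdown rates are all divided by β. By Lemma 1, its return stochastically dominates that of every policy on the original machine. Ignorance of the utility can thus be offset by a machine one-third more durable when there are two mines, and e times as durable in general. Neither factor can be lowered.

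The two bounds in Theorem 4 meet for a common reason. In §4 each mine creates one target which requires separate preparation, and Lemma 4 shows that a mine can create essentially no more than one. In the worst arrangement the logarithms of the corresponding risks are about $n^{-2/3}$ apart and fill a range of length about $n^{1/3}$. The function ψ which governs their density is the extremal of the one-dimensional Nash inequality, found by Carlen and Loss [8]. That inequality was not needed in the proofs.

We have not determined $\beta_n$ exactly for any $n\ge3$.

## BIBLIOGRAPHY

1. Bellman, R. and S. Lehman. "A Functional Equation in the Theory of Dynamic Programming and Its Generalizations," RAND Paper P-433, September 1953.

2. Bellman, R. *Dynamic Programming*, Princeton University Press, 1957, Chapter VIII.

3. Stone, L. D. *Theory of Optimal Search*, Academic Press, 1975.

4. Chrobak, M., C. Kenyon, J. Noga and N. E. Young. "Incremental Medians via Online Bidding," Algorithmica, 50 (2008), pp. 455–478.

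5. Lin, G., C. Nagarajan, R. Rajaraman and D. P. Williamson. "A General Approach for Incremental Approximation and Hierarchical Clustering," SIAM J. Comput., 39 (2010), pp. 3633–3669.

6. Epstein, L., A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella and L. Stougie. "Universal Sequencing on an Unreliable Machine," SIAM J. Comput., 41 (2012), pp. 565–586.

7. Bienkowski, M., J. Blikstad, J. Byrka, M. Costa, Y. Disser and A. Lutz. "Incremental Submodular Maximization: Better Than Greedy," arXiv:2606.28558, 2026.

8. Carlen, E. A. and M. Loss. "Sharp Constant in Nash's Inequality," Internat. Math. Res. Notices (1993), pp. 213–215.
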